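\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Salient Feature Preferences:\\
A Short Proof of the Sample Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit maximum likelihood estimation from pairwise comparisons when each
comparison depends only on the features that are salient for that pair. Bower and
Balzano bounded the estimation error by combining the scalar and matrix Bernstein
inequalities. We give a self-contained, one-page proof of their theorem that uses
neither. The estimator makes a certain random quadratic function nonnegative, and
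a single Gaussian average of that function controls the error. The tools are
one-variable calculus, Jensen's inequality, and one application of Markov's
inequality. The proof yields the original bound with its explicit constants, and
it needs no condition on the number of samples.
\end{abstract}

\section{Introduction}

Rankings of products, players, and search results are often assembled from
comparisons of two items at a time. Such comparisons can be systematically
intransitive, which the Bradley-Terry-Luce (BTL) model \citep{bt,luce} does not
allow. The \emph{salient feature preference model} of \citet{bb} accounts for this
by letting each pair of items determine the features on which it is judged. One
weight vector $w^*$ still governs all comparisons and the underlying ranking. The
main theorem of that paper bounds the distance from $w^*$ to the maximum
likelihood estimator (MLE) when the pairs are sampled uniformly.

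A small example shows both the model and the obstacle in its analysis. Take items
$A=(2,1,0)$, $B=(0,2,1)$, and $C=(1,0,2)$, and judge each pair on the coordinate
where it differs most. If the weights are positive, then $A$ usually beats $B$,
$B$ usually beats $C$, and $C$ usually beats $A$. Each pair is informative about
only one weight, so the likelihood is flat in some direction until all three pairs
have been drawn. The usual analysis therefore has to show that the sampled pairs
provide curvature in every direction at once. This is a statement about the
smallest eigenvalue of a random matrix, and it is the deepest ingredient of the
original proof.

We prove the theorem without any such statement. First, we replace the separate
estimates for the gradient and the Hessian by one scalar exponential inequality.
No union bound, net, symmetrization, or matrix inequality is involved. Second, the
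same argument removes both sample size requirements of the original theorem,
together with two of its parameters, and gives a smaller error bound. Third, we
read off consequences for single-feature comparisons and for the ranking.

\subsection{Related Work}

\paragraph{The Bradley-Terry-Luce Model}
The proof of \citet{bb} follows \citet{nos}. It bounds each coordinate of the
gradient by Bernstein's inequality and takes a union bound. It then bounds the
Hessian by the matrix Bernstein inequality of \citet{tropp}, whose proof uses
Lieb's concavity theorem. \citet{shah} and \citet{zhu} bound the error in a norm
defined by the observed comparisons. Converting such a bound to the one considered
here again calls for an estimate of the empirical covariance. For the
unconstrained MLE, see \citet{clm} on random designs and \citet{lixu} on fixed
designs. \citet{cpz} bound the logistic log-likelihood ratio for every design, at
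the price of a factor logarithmic in the sample size.

\paragraph{Fast Rates for Convex Losses}
Bounds that hold at every sample size are known from empirical process theory
\citep{bbm,sss,pz}. In particular, the main theorem of \citet{pz} implies
Theorem~\ref{thm:main} up to an absolute constant, with a better dependence on the
conditioning of the features. These results rely on symmetrization, localization,
and Talagrand's concentration inequality. Our contribution is the elementary proof
with small constants, and we do not claim a new rate. The quadratic function we
use is an offset process in the sense of \citet{lrs}; see also \citet{krv}.

\paragraph{Gaussian Averaging}
The closest work in method is the PAC-Bayesian analysis of least squares and Gram
matrices by \citet{ac}, \citet{oliveira}, and \citet{catoni}, which builds on the
Gaussian smoothing of \citet{lst}. The passage from a fixed vector to the
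estimator in our proof is Proposition~3.1 of \citet{oliveira}, which we rederive
in two lines. Comparing a function with its Gaussian average, the role of our
Lemma~\ref{lem:smooth}, is also a step in \citet{catoni}. Normalizing by a moment
generating function and then averaging over the parameter appears in
\citet{zhang} and in the method of mixtures \citep{dkl}, and \citet{nakakita}
applies PAC-Bayesian bounds to the logistic risk. What we add is a choice of
function and scale for which one average handles noise and curvature together,
with no truncation.

\paragraph{Notation}
We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|$ for the Euclidean norm. For
$u\in\R^d$ and $\Omega\subseteq[d]$, the vector $u^\Omega$ is $u$ with its
coordinates outside $\Omega$ set to zero. A subscript on $\E$ names the only
variable being averaged. Let $\psi(t):=\log(1+e^t)$. Then $\psi'$ is the logistic
function, and
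\begin{equation}\label{eq:psi}
\psi''(t)=\frac{1}{2+2\cosh t}\le\frac{1}{4+t^2}.
\end{equation}
In particular, $\psi''(t)$ is at most $1/4$ and decreases in $|t|$.

\section{Model and Algorithm}\label{sec:model}

\paragraph{Salient Feature Preference Model}
The setting is that of \citet{bb}. The items have known features
$U_1,\dots,U_n\in\R^d$, and the weights $w^*\in\R^d$ are unknown. A known
selection function assigns a set $\tau(i,j)\subseteq[d]$ to each pair in
$P:=\{(i,j):1\le i<j\le n\}$. Put
\[
x_{ij}:=U_i^{\tau(i,j)}-U_j^{\tau(i,j)}.
\]
The sample $S$ consists of $m$ independent comparisons. For the $\ell$-th one, a
pair $(i_\ell,j_\ell)$ is drawn uniformly from $P$, and we abbreviate
$x_\ell:=x_{i_\ell j_\ell}$. Given the pair, the outcome is $y_\ell=1$ (item
$i_\ell$ wins) with probability $\psi'(\ip{w^*}{x_\ell})$, and $y_\ell=0$
otherwise. The true ranking orders the items by $\ip{w^*}{U_i}$.

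\paragraph{Selection Function}
We allow any $\tau$. The choice $\tau\equiv[d]$ is the BTL model with features.
The top-$t$ rule keeps the $t$ coordinates in which the two items differ most.

\paragraph{Algorithm: Maximum Likelihood Estimation}
Let $b^*:=\max_{(i,j)\in P}|\ip{w^*}{x_{ij}}|$. As in the original theorem,
$\hat w$ is a minimizer of the negative log-likelihood
\[
\mathcal L_m(w):=\sum_{\ell=1}^m
\Big(\psi(\ip{w}{x_\ell})-y_\ell\ip{w}{x_\ell}\Big)
\]
over the convex set
$\mathcal W(b^*):=\{w:|\ip{w}{x_{ij}}|\le b^*\text{ for all }(i,j)\in P\}$,
which contains $w^*$.

\section{Theory}

We state the bound for a general selection function and then give two
consequences. Let $x$ denote $x_{ij}$ for a uniformly random pair, and define
\begin{align*}
\lambda&:=\lambda_{\min}(\E_x\,xx^T), &
h&:=\psi''(b^*)=\frac{e^{b^*}}{(1+e^{b^*})^2},\\
\beta&:=\max_{(i,j)\in P}\|x_{ij}\|_\infty, &
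R&:=\max_{(i,j)\in P}\|x_{ij}\|.
\end{align*}
The condition $\lambda>0$ says that the $x_{ij}$ span $\R^d$, which is the
identifiability condition of \citet{bb}. It makes $\mathcal W(b^*)$ compact, so a
minimizer exists. We do not assume that it is unique.

\begin{theorem}[Sample complexity of learning $w^*$]\label{thm:main}
In the setting of Section~\ref{sec:model}, suppose $\lambda>0$. Let $m\ge1$ and
$\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\hat w$
satisfies
\begin{align}
\|\hat w-w^*\|
&\le\frac{1}{h\lambda}\sqrt{\frac{4R^2+\lambda\log(1/\delta)}{m}}
\label{eq:new}\\
&\le\frac{4(1+e^{b^*})^2}{e^{b^*}\lambda}
\sqrt{\frac{(3\beta^2d+4\beta\sqrt d)\log(4d/\delta)}{6m}}.
\label{eq:old}
\end{align}
\end{theorem}

The bound \eqref{eq:old} is exactly the conclusion of Theorem~1 of \citet{bb}, in
the explicit form given in their supplement. The $O(\cdot)$ form in their main
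text follows from $1/h\le4e^{b^*}$. They also assume
\[
m\ge\max\left\{\frac{(3\beta^2d+4\beta\sqrt d)\log(4d/\delta)}{6},\
\frac{8(6\eta+\lambda\zeta)\log(2d/\delta)}{3\lambda^2}\right\},
\]
where $\eta$ and $\zeta$ are the variance and range parameters of the matrix
Bernstein inequality. Theorem~\ref{thm:main} does not need this assumption, so it
contains their theorem.

The proof is in Section~\ref{app:main} of the Supplement, and its idea is as
follows. A random quadratic function $Q$ is nonnegative at the rescaled error
$h(\hat w-w^*)$. At any fixed vector far from the origin, however, $e^Q$ has a
tiny mean. To play these facts against each other we average over a Gaussian
vector, which is possible because a small Gaussian perturbation lowers $Q$ only
slightly on average. The eigenvalue $\lambda$ enters through an expectation over
$x$, so the empirical covariance is allowed to be singular.

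The bound \eqref{eq:new} has $R$ in place of $\beta\sqrt d$, which helps when few
features are selected. The next two statements are versions of Corollaries~1.2
and~1.3 of \citet{bb}, and they are proved in Section~\ref{app:cor}.

\begin{corollary}[One feature per comparison]\label{cor:one}
Suppose that $|\tau(i,j)|=1$ and $\|x_{ij}\|\ge\epsilon>0$ for every pair, and
that each coordinate is selected by at least a fraction $q>0$ of the pairs. Then
with probability at least $1-\delta$,
\[
\|\hat w-w^*\|\le\frac{\beta}{hq\epsilon^2}\sqrt{\frac{4+\log(1/\delta)}{m}}.
\]
\end{corollary}

If $q$ is of order $1/d$ and $\beta,\epsilon,b^*$ are constants, then
$O(d^2\log(e/\delta))$ samples give constant error. The original analysis reaches
$O(d^2\log(d/\delta))$ through a separate refinement of its proof.

\begin{corollary}[Estimating the ranking]\label{cor:rank}
Suppose $\lambda>0$. Let $M:=\max_i\|U_i\|$, and let $\alpha_k$ be the $k$-th
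smallest of the gaps $|\ip{w^*}{U_i-U_j}|$, $(i,j)\in P$, counted with
multiplicity. If $\alpha_k>0$ and
\[
m>\frac{4M^2\big(4R^2+\lambda\log(1/\delta)\big)}{\alpha_k^2h^2\lambda^2},
\]
then with probability at least $1-\delta$ the rankings given by $\hat w$ and $w^*$
disagree on at most $k-1$ pairs.
\end{corollary}

\section{Conclusion}

The error bound for the salient feature preference model follows from first-order
optimality and one Gaussian average, at every sample size. The constraint
$\hat w\in\mathcal W(b^*)$, inherited from the original theorem, is used only in
the optimality step. It would be interesting to have an equally short argument for
the unconstrained MLE, where some condition on the sample size is needed even for
existence.

\newpage
\section*{Supplement}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\xi_\ell:=y_\ell-\psi'(\ip{w^*}{x_\ell})$. For $v\in\R^d$, define
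\[
Q(v):=4\sum_{\ell=1}^m\Big(\xi_\ell\ip{v}{x_\ell}-\ip{v}{x_\ell}^2\Big),
\qquad
D(v):=m\,\E_x\Big[1-e^{-2\ip{v}{x}^2}\Big],
\qquad F:=Q+D.
\]

\emph{Optimality.}
Let $\Delta:=\hat w-w^*$ and $\hat v:=h\Delta$. The segment from $\hat w$ to $w^*$
lies in $\mathcal W(b^*)$, so $\ip{\nabla\mathcal L_m(\hat w)}{\Delta}\le0$. Since
$\psi''\ge h$ on $[-b^*,b^*]$, this gives
\[
\sum_\ell\xi_\ell\ip{\Delta}{x_\ell}
\ \ge\ \sum_\ell\Big(\psi'(\ip{\hat w}{x_\ell})-\psi'(\ip{w^*}{x_\ell})\Big)
\ip{\Delta}{x_\ell}
\ \ge\ h\sum_\ell\ip{\Delta}{x_\ell}^2 .
\]
Multiplying by $4h$ shows that $Q(\hat v)\ge0$. Moreover, by \eqref{eq:psi}, every
pair in $P$ satisfies
\begin{equation}\label{eq:half}
|\ip{\hat v}{x_{ij}}|\le2b^*h\le\frac{2b^*}{4+(b^*)^2}\le\frac12 .
\end{equation}

\emph{A fixed vector.}
Put $a=\ip{w^*}{x_\ell}$. Taylor's theorem and $\psi''\le1/4$ give Hoeffding's
lemma:
\[
\log\E\big[e^{s\xi_\ell}\mid x_\ell\big]=\psi(a+s)-\psi(a)-s\psi'(a)\le s^2/8 .
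\]
Fix $v$ and take $s=4\ip{v}{x_\ell}$. By independence of the comparisons,
\[
\E_S\,e^{Q(v)}\le\Big(\E_x\,e^{-2\ip{v}{x}^2}\Big)^m
=\Big(1-\frac{D(v)}{m}\Big)^m\le e^{-D(v)} .
\]
As $D$ is not random, $\E_S\,e^{F(v)}\le1$.

\medskip
\emph{A Gaussian average.}
Let $g\sim\mathcal N(0,I_d/(m\lambda))$ be independent of $S$. Then
$\E_S\E_g\,e^{F(g)}\le1$, so Markov's inequality gives $\E_g\,e^{F(g)}\le1/\delta$
with probability at least $1-\delta$. Fix such a sample and any minimizer
$\hat w$. Translating the Gaussian integral by $\hat v$ and applying Jensen's
inequality,
\begin{equation}\label{eq:shift}
\begin{aligned}
\log(1/\delta)\ge\log\E_g\,e^{F(g)}
&=\log\E_g\exp\Big(F(\hat v+g)-m\lambda\ip{\hat v}{g}
  -\tfrac12m\lambda\|\hat v\|^2\Big)\\
&\ge\E_gF(\hat v+g)-\tfrac12m\lambda\|\hat v\|^2 .
\end{aligned}
\end{equation}
We bound the two parts of $F$. For $Q$ we expand the square. For $D$ we apply
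Lemma~\ref{lem:smooth} below to each value of $x$, with $t=\ip{\hat v}{x}$ and
$G=\ip{g}{x}$, as \eqref{eq:half} permits. Thus
\begin{align*}
\E_gQ(\hat v+g)&=Q(\hat v)-\frac{4}{m\lambda}\sum_\ell\|x_\ell\|^2
\ \ge\ -\frac{4R^2}{\lambda},\\
\E_gD(\hat v+g)&\ge\tfrac32m\,\E_x\ip{\hat v}{x}^2
\ \ge\ \tfrac32m\lambda\|\hat v\|^2 .
\end{align*}
Substituting into \eqref{eq:shift} yields
$m\lambda\|\hat v\|^2\le4R^2/\lambda+\log(1/\delta)$, which is \eqref{eq:new}.

Finally, $\lambda\le R^2\le\beta^2d$ and $\log(4d)\ge1$, so
\[
4R^2+\lambda\log(1/\delta)\le4\beta^2d\log(4d/\delta)
\le\tfrac{16}{6}\big(3\beta^2d+4\beta\sqrt d\big)\log(4d/\delta),
\]
which gives \eqref{eq:old}.
\end{proof}

It remains to check the one-dimensional Gaussian estimate.

\begin{lemma}\label{lem:smooth}
If $|t|\le1/2$ and $G\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, then
$\E\,e^{-2(t+G)^2}\le1-\frac32t^2$.
\end{lemma}

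\begin{proof}
Completing the square gives $\E\,e^{-2(t+G)^2}=\sqrt\kappa\,e^{-2\kappa t^2}$,
where $\kappa:=1/(1+4\sigma^2)\le1$. Since $\kappa\le e^{\kappa-1}$ and
$2t^2\le1/2$, we have $\sqrt\kappa\le e^{-(1-\kappa)/2}\le e^{-2(1-\kappa)t^2}$.
The expectation is therefore at most
$e^{-2t^2}\le1-2t^2+2t^4\le1-\frac32t^2$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:one} and~\ref{cor:rank}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Each $x_{ij}$ has one nonzero coordinate. Hence $R=\beta$, and $\E_x\,xx^T$ is
diagonal with diagonal entries in $[q\epsilon^2,\beta^2]$. Substitute
$q\epsilon^2\le\lambda\le\beta^2$ into \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
When \eqref{eq:new} holds,
$|\ip{\hat w-w^*}{U_i-U_j}|\le2M\|\hat w-w^*\|<\alpha_k$ for every pair. So
$\hat w$ correctly orders each pair whose gap is at least $\alpha_k$, and at most
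$k-1$ pairs have a smaller gap.
\end{proof}

\end{document}
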